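# EXACT CONVERGENCE EXPONENTS AND A FAILURE THRESHOLD FOR HYBRID DY–CD–HS CONJUGATE GRADIENT METHODS UNDER RANDOM LINE SEARCH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed convex combinations of the Dai–Yuan (DY), conjugate descent (CD) and Hestenes–Stiefel (HS) methods, without Powell's restart, when the strong Wolfe steps carry independent, continuously distributed errors. The objective is analytic near a minimizer whose Hessian has $n\ge2$ distinct positive eigenvalues. The starting point is near that minimizer, or anywhere for a quadratic. For almost every start, however small the errors are, DY almost surely satisfies $f(x_k)-f^*=\exp(-k^{\gamma+o(1)})$, with $\gamma=3/4$ for $n=2$ and $\gamma=1/2$ for $n\ge3$. The same holds for the Fletcher–Reeves method, with errors measured relative to the squared gradient norm. For errors of mean zero, every other combination of DY and CD alone almost surely converges to a nonstationary point. For three-way combinations with a descent safeguard, an explicit Lyapunov exponent separates linear convergence from failure after a poor initial direction.

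**Mathematics Subject Classification.** 49M37, 65K05, 90C30, 37H30.

**Keywords.** Hybrid conjugate gradient method, strong Wolfe line search, jamming, rate of convergence.

## 1. Introduction

We are concerned with the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$
where $f$ is smooth. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A conjugate gradient method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{2}$$
Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We use four classical parameters (see [12]):
$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\quad \beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-d_k^Tg_k},\quad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.\tag{3}$$

The FR and DY methods are globally convergent under suitable Wolfe conditions [1, 8], but they are often slow. Hybrid methods therefore mix such parameters with the HS parameter [2]. Hallal, Belloufi and Sellami [13] proposed
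$$\beta_k=\lambda\beta_k^{DY}+\theta\beta_k^{CD}+\eta\beta_k^{HS},\qquad \lambda,\theta,\eta\ge0,\quad\lambda+\theta+\eta=1,\tag{4}$$
with weights adapted to a conjugacy condition and with Powell's restart. Two questions lie behind this construction. How slow are the parent methods on a typical run, and how much HS weight is needed to repair them?

The closest earlier results are the following.

- Powell [18] observed that once FR produces a poor direction, it can keep producing poor directions. This is called jamming; see also [11].
- Dai and Yuan [7] constructed an example in which CD fails under the strong Wolfe conditions.
- Crowder and Wolfe [6] and Powell [17] showed that unrestarted methods with exact searches can be merely linearly convergent.
- Das Gupta, Freund, Sun and Taylor [9] obtained worst-case bounds for FR with exact searches.

These are worst-case bounds, special examples, or statements about exact searches. They do not give the rate of a typical run with inexact searches.

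We answer both questions for fixed weights and random line search errors, near a nondegenerate minimizer, under hypotheses H1 and H2 below.

1. For almost every starting point, DY and FR almost surely need $(\log(1/\epsilon))^{4/3+o(1)}$ iterations to reach accuracy $\epsilon$ when $n=2$, and $(\log(1/\epsilon))^{2+o(1)}$ iterations when $n\ge3$ (Theorem 5.1). The exponents depend neither on the condition number nor on the size of the errors.
2. If $\eta=0$, $\theta>0$ and the errors are unbiased, then for almost every starting point the method almost surely converges to a nonstationary point (Theorem 4.2).
3. An explicit exponent $\Lambda(\lambda,\theta)$ decides, when it is nonzero, whether the safeguarded method recovers from jamming (Theorem 4.1).

The first two results come from a Liouville property: without the HS term, the iteration essentially preserves volume on a space of lines. We combine it with ideas borrowed from other fields, namely forward and backward martingales [15], Lie brackets [14], convex multipliers [16] and random affine recursions [4, 5]. Apart from textbook results, we use only Azuma's inequality [3]: a sum of $N$ martingale differences bounded by $1$ exceeds $t$ in modulus with probability at most $2e^{-t^2/2N}$.

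Section 2 describes the method. Section 3 establishes its descent and volume properties. Section 4 treats convergence and failure, Section 5 determines the exponents, and Section 6 concludes.

## 2. The method and the line search

We make two assumptions.

**H1.** The function $f$ is real analytic near a stationary point $x^*$, $n\ge2$, and $A=\nabla^2f(x^*)$ has eigenvalues $\mu_1>\dots>\mu_n>0$.

**H2.** The errors $\rho_0,\rho_1,\dots$ are independent and have a common law $\pi$ on $[-\sigma,\sigma]$, where $0<\sigma\le1/4$. This law has a bounded density, which is bounded away from zero on some interval $J$.

We normalize so that $x^*=0$, $f(x^*)=0$ and $A$ is diagonal. After multiplying the nonquadratic part of $f$ by a cutoff, we may assume that $f$ is smooth on $\mathbb R^n$, has bounded third derivatives, and satisfies
$$\tfrac45A\preceq\nabla^2f\preceq\tfrac65A.$$
We fix an open sublevel set $U$ of this function on which it agrees with the original analytic one. By Lemma 3.1 the iterates stay in $U$. For a quadratic we take $U=\mathbb R^n$.

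**Algorithm 1**

*Step 1:* Choose $x_0\in U\setminus\{0\}$ and set $d_0=-g_0$, $k=0$.

*Step 2:* Draw $\rho_k$ and take the step $\alpha_k>0$ for which
$$g_{k+1}^Td_k=\rho_k\,g_k^Td_k.\tag{5}$$

*Step 3:* Compute $d_{k+1}$ from (2) and (4).

*Step 4:* If $g_{k+1}^Td_{k+1}>-\frac12\|g_{k+1}\|^2$, replace $d_{k+1}$ by $-g_{k+1}$. Increase $k$ and return to Step 2.

The *FR method* uses $\beta_k^{FR}$ in Step 3 and replaces (5) by $g_{k+1}^Td_k=-\rho_k\|g_k\|^2$. In both cases $\rho_k=0$ would be an exact search. Almost surely $\rho_k\ne0$ for all $k$, so $g_k\ne0$. By the Borel–Cantelli lemma, $|\rho_k|\ge k^{-2}$ for all large $k$.

Under (5), formula (4) becomes
$$\beta_k=\nu_k\beta_k^{DY},\qquad \nu_k=\nu(\rho_k)+\eta\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2},\qquad \nu(\rho)=\lambda+\theta(1-\rho).\tag{6}$$
We define
$$M(\rho)=\frac{\nu(\rho)}{1-\rho+\rho\,\nu(\rho)},\qquad \Lambda=\mathbb E\log M(\rho_0)\in[-\infty,\infty).\tag{7}$$

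The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. We write $\hat p=p/\|p\|$ and use the exterior product, for which $\|a\wedge b\|^2=\|a\|^2\|b\|^2-(a^Tb)^2$.

## 3. The descent and volume properties

Let $t_k=\|g_k\wedge d_k\|/(-g_k^Td_k)$ be the tangent of the angle between $d_k$ and $-g_k$.

**Lemma 3.1.** *Every step satisfies the strong Wolfe conditions with constants $1/5$ and $1/3$, and*
$$f_k-f_{k+1}\asymp\|s_k\|^2\asymp\frac{f_k}{1+t_k^2},\qquad f_k\asymp\|g_k\|^2\asymp\|x_k\|^2.\tag{8}$$
*Step 4 never restarts the FR method or a method with $\eta=0$.*

*Proof.* Before Step 4, the ratio $-g_{k+1}^Td_{k+1}/\|g_{k+1}\|^2$ equals $1+\rho_k$ for FR and $1+\rho_k\nu_k/(1-\rho_k)$ for (4). It is at least $3/4$ for FR, and also whenever $0\le\nu_k\le5/4$. This proves the last assertion. It also shows that in all cases the slope along $d_k$ moves from $-u$ to $-v$ with $|v|\le u/3$.

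Put $Q=d_k^TAd_k$. The Hessian bounds give $5u/(9Q)\le\alpha_k\le5u/(3Q)$ and
$$f_k-f_{k+1}\ge\Big(\frac5{12}-\frac5{72}\Big)\frac{u^2}Q\ge\frac{\alpha_ku}5.$$
Convexity gives $f_k-f_{k+1}\le\alpha_ku$, and (8) follows. □

For the rest of this section, consider FR or a method with $\eta=0$. Rescale the directions $d_k$ to vectors $p_k$ such that $p_0=-g_0/\|g_0\|^2$ and $p_{k+1}-p_k$ is parallel to $g_{k+1}$. With $u_k=-g_k^Tp_k$ and $v_k=-g_{k+1}^Tp_k$, we have
$$p_{k+1}=p_k-\frac{u_{k+1}-v_k}{\|g_{k+1}\|^2}\,g_{k+1},\qquad \|p_{k+1}\|^2=\|p_k\|^2+\frac{u_{k+1}^2-v_k^2}{\|g_{k+1}\|^2}.\tag{9}$$
Substituting $\beta_k$ gives
$$\begin{aligned}&v_k=\rho_ku_k,&&u_{k+1}=u_k/M(\rho_k)&&(\eta=0),\\&v_k=\rho_k,&&u_{k+1}=1+\rho_k&&(\text{FR}).\end{aligned}\tag{10}$$
Thus $u_k$ and $v_k$ depend only on the errors. For $\eta=0$ we have $3/4\le1/M\le5/4$, so $\|p_k\|$ increases in all cases. For DY we have $u_k=1$.

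A *state* is a line $z+\mathbb Rp$ together with its direction vector $p$. The state space is
$$\mathcal S=\{(z,p):p\ne0,\ z^TAp=0\},\qquad r=\|z\|\,\|p\|.$$
Let $x(S,w)$ be the point of the line $S$ at which $-\nabla f^Tp=w$. The Hessian bounds give
$$\|\nabla f(x(S,w))\|\,\|p\|\asymp\|x(S,w)\|\,\|p\|\asymp|w|+r.\tag{11}$$

For $uv\ne0$, define $\Phi_{v,u}:\mathcal S\to\mathcal S$ as follows. Go to $x=x(S,v)$, and take the line through $x$ with direction $p-(u-v)\nabla f(x)/\|\nabla f(x)\|^2$. This map is a diffeomorphism with inverse $\Phi_{u,v}$, and the states of the algorithm satisfy $S_{k+1}=\Phi_{v_k,u_{k+1}}S_k$.

We equip $\mathcal S$ with the measure $m=\delta(z^TAp)\,dz\,dp$. For a subset $B$ of the unit sphere with area $|B|$, integration in $z$ and then in $p$ gives
$$m\{r\le R,\ |\log\|p\||\le T,\ \hat p\in B\}\le CR^{n-1}T|B|.\tag{12}$$
Finally, put $\ell_N=\sum_{k<N}\|s_k\|$. By (8), $\ell_N\le C\sqrt{Nf_0}$.

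**Lemma 3.2.** *For fixed errors, the Jacobian of $S_0\mapsto S_N$ with respect to $m$ lies between $e^{-C(1+\ell_N)}$ and $e^{C(1+\ell_N)}$.*

*Proof.* Let $m_w=\delta(w+\nabla f(x)^Tp)\,dx\,dp$ and $q(x,p)=p^T\nabla^2f(x)p/p^TAp$. Sliding along lines identifies $m_w$ with $m/q$. For fixed $x$, the update (9) is a translation between parallel hyperplanes, so it carries $m_v$ to $m_u$. Hence step $k$ has Jacobian $q(x_{k+1},p_{k+1})/q(x_{k+1},p_k)$. The product of these Jacobians is
$$\frac{q(x_N,p_N)}{q(x_0,p_0)}\prod_{k<N}\frac{q(x_k,p_k)}{q(x_{k+1},p_k)}.$$
The result follows because $\log q$ is bounded and Lipschitz in $x$. □

States with $d_0=-g_0$ form a null set. The next lemma removes this difficulty.

**Lemma 3.3.** *If $x_0$ has a density on $U$, then the law of $S_{n-1}$ is absolutely continuous with respect to $m$. For $\eta=0$, we normalize this state so that $u_{n-1}=1$.*

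*Proof.* The map $(x_0,\rho_0,\dots,\rho_{n-2})\mapsto S_{n-1}$ is analytic between manifolds of dimension $2n-1$, and $U\setminus\{0\}$ is connected. It suffices to show, for each choice of signs of the $\rho_i$, that its Jacobian does not vanish identically. Since $\varepsilon^{-2}f(\varepsilon x)\to\frac12x^TAx$ with derivatives, we may assume that $f$ is quadratic. We may also assume that $\mu_1=1$.

Take $x_0=(\xi_1,\varepsilon\xi_2,\dots,\varepsilon\xi_n)$. Describe a line by $p$ and by its point $(0,o_2,\dots,o_n)$. After we divide $p_j$ and $o_j$ by $\varepsilon$ for $j\ge2$, the map converges with derivatives, as $\varepsilon\to0$, to its linearization about the first axis.

Put $\zeta_j=p_1^2o_j/p_j$. The linearized $\Phi_{v,u}$ multiplies $p_1$ by $u/v$, multiplies $p_j$ by $1-\mu_j(u-v)(\zeta_j-v)/v^2$, and sends
$$\zeta_j\longmapsto u+\frac{u^2(\zeta_j-v)}{v^2-\mu_j(u-v)(\zeta_j-v)}.$$
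Here $v=\rho$. For FR, $u=1+\rho$. For $\eta=0$, $u=1/M(\rho)$, and we then divide $p$ and $\zeta_j$ by $u$.

Initially $\zeta_j=1-1/\mu_j\ne0$, and this value is fixed when $\rho=0$. Choose all $\rho_i=\pm t$ with $t$ small. In each step,
$$\frac{\partial\zeta_j^{\rm new}}{\partial\zeta_j}=t^2\big((1-\mu_j)^{-2}+O(t)\big),\qquad \frac{\partial\zeta_j^{\rm new}}{\partial\rho}=b_j+O(t),$$
where $b_j=1-2/\mu_j$ for FR and $b_j=-1/\mu_j$ for $\eta=0$. In both cases $b_j\ne0$. The derivative of the final $\zeta_j$ with respect to $\rho_{n-2-i}$ is therefore
$$t^{2i}\big(b_j(1-\mu_j)^{-2i}+O(t)\big),\qquad 2\le j\le n,\quad 0\le i\le n-2.$$
By the Vandermonde formula, this matrix is nonsingular for small $t$.

The $\zeta_j$ do not depend on $\xi$. The final $p_1$ is a nonzero multiple of $1/\xi_1$. The final $p_j$ is a nonzero multiple of $\xi_j$, with a factor depending only on $\xi_1$ and the errors. So the full Jacobian is block triangular and nonsingular. □

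By Lemma 3.3 and Fubini's theorem, an asymptotic statement holds almost surely for almost every $x_0\in U$ once it holds almost surely for $m$-almost every initial state. In the proofs of Theorems 4.2 and 5.1 we therefore take $S_0$ in an arbitrary compact set $\mathcal C\subset\mathcal S$, with $x_0=x(S_0,1)$. We let $\mathbb P$ be the product of $m|_{\mathcal C}$ and the law of the errors.

## 4. The convergence analysis

We say that a run *fails* if $x_k$ converges to a nonstationary point. By (8),
$$\|x_{k+1}\|\ge(1-C/t_k)\|x_k\|,\qquad \|s_k\|\le C\|x_k\|/t_k.$$
Hence a run fails whenever $t_k$ grows geometrically.

**Theorem 4.1.** *Assume H1 and H2. Start Algorithm 1 at any $x_0\in U\setminus\{x^*\}$, with any descent direction $d_0$.*

*(a) If $\Lambda<0$, there is $c>0$ such that almost surely $f_k-f(x^*)\le e^{-ck}$ for all large $k$.*

*(b) If $\Lambda>0$, the probability of failure tends to $1$ as the angle between $d_0$ and $-g_0$ tends to $\pi/2$.*

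*Proof.* We first show that
$$|t_{k+1}-M(\rho_k)t_k|\le C.\tag{13}$$
Put $\tilde t=\|g_{k+1}\wedge d_k\|/(-g_k^Td_k)$. The proof of Lemma 3.1 gives $\|y_k\|\|d_k\|\le C(-g_k^Td_k)$. Hence
$$|\tilde t-t_k|\le C,\qquad |\nu_k-\nu(\rho_k)|\,\tilde t\le C.$$
If there is no restart, then
$$t_{k+1}=\frac{|\nu_k|\,\tilde t}{1-\rho_k+\rho_k\nu_k},$$
and the denominator is at least $3/8$. If $\tilde t$ is large, then $\nu_k$ is close to $\nu(\rho_k)\in[0,5/4]$. There is then no restart, and (13) follows from the mean value theorem. If $\tilde t$ is bounded, then so are $t_k$ and $t_{k+1}$. This proves (13).

(a) Extend the errors to negative indices and put $Y_k=\sum_{i\ge0}M(\rho_{k-1})\cdots M(\rho_{k-i})$. This sequence is stationary and ergodic, and it is finite by the law of large numbers. By (13), $t_k\le1+CY_k$ for large $k$. The ergodic theorem shows that $\sum_{j<k}(1+t_j^2)^{-1}$ grows linearly. Now apply (8).

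(b) By (13),
$$t_k\ge M(\rho_0)\cdots M(\rho_{k-1})\Big(t_0-C\sum_{i\ge1}\frac1{M(\rho_0)\cdots M(\rho_{i-1})}\Big).$$
The product grows geometrically and the series converges almost surely. The bracket is positive with probability tending to $1$ as $t_0\to\infty$. □

Since $M(\rho)<1$ exactly when $\eta+\theta\rho>0$, case (a) holds whenever $\eta>0$ and $\eta\ge\theta\sigma$.

Without the HS term, no poor initial direction is needed for failure.

**Theorem 4.2.** *Assume H1 and H2, and let $\eta=0$ and $\Lambda>0$. Then for almost every $x_0\in U$, Algorithm 1 fails almost surely. The condition $\Lambda>0$ holds whenever $\eta=0$, $\theta>0$ and $\mathbb E\rho_0=0$.*

*Proof.* For $\eta=0$ we have
$$\frac1{M(\rho)}=\frac{1-\theta\rho^2}{1-\theta\rho}\le1+\theta\rho,$$
so the last assertion follows from Jensen's inequality.

Take $0<3\varepsilon<\Lambda$. Fix a sequence of errors such that $u_k\le e^{-3\varepsilon k}$ and $|\rho_k|\ge k^{-2}$ for large $k$. Almost every sequence has these properties.

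Since $\|g_{k+1}\|\|p_k\|\ge|v_k|$, formula (9) gives $1\le\|p_{k+1}\|/\|p_k\|\le C/|\rho_k|$. Thus $|\log\|p_k\||\le k^2$ for large $k$, uniformly on $\mathcal C$. By Lemma 3.2 and (12),
$$m\{S_0\in\mathcal C:r_k\le e^{-\varepsilon k}\}\le Ce^{C\sqrt k}k^2e^{-(n-1)\varepsilon k}.$$
This is summable. For almost every $S_0$ and all large $k$, (11) now gives
$$\sqrt{1+t_k^2}=\frac{\|g_k\|\|p_k\|}{u_k}\ge\frac{c\,r_k}{u_k}\ge ce^{2\varepsilon k}.$$
The run therefore fails. □

**Remark 4.3.** Powell's restart, as used in [13], prevents this behavior. If his test $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$ does not hold, then $\|y_k\|\ge\|g_k\|$, so $t_k\le C$. If it holds, then $t_{k+1}=0$. By (8), Algorithm 1 with this restart converges linearly for all weights.

## 5. The rate of convergence

The DY method has $M\equiv1$, so it lies exactly on the threshold of Theorem 4.1.

**Theorem 5.1.** *Assume H1 and H2, and consider the DY method ($\lambda=1$) or the FR method of Section 2. For almost every $x_0\in U$, almost surely,*
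$$\lim_{k\to\infty}\frac{\log\log\big(1/(f_k-f(x^*))\big)}{\log k}=\gamma,\qquad \gamma=\begin{cases}3/4,&n=2,\\1/2,&n\ge3.\end{cases}$$

Put $u(\rho)=1$ for DY and $u(\rho)=1+\rho$ for FR. Write $\Phi_\rho=\Phi_{\rho,u(\rho)}$ and $T_N=\log(\|p_N\|/\|p_0\|)$. In almost sure statements, constants may depend on the run.

By (9), (11) and the monotonicity of $f_k$,
$$1+t_k^2\asymp(1+r_k)^2\asymp f_k\|p_k\|^2\le C(k+1),\tag{14}$$
$$\frac c{(1+r_k)^2}\le T_{k+1}-T_k\le\log\Big(1+\frac C{(|\rho_k|+r_k)^2}\Big).\tag{15}$$
It follows from (8) and (14) that $x_k\to0$ and that $\log(1/f_N)=2T_N+O(\log N)$. We must therefore prove that $T_N=N^{\gamma+o(1)}$. Note also that almost surely, for large $N$,
$$S_N\in B_N:=\{r\le N,\ |\log\|p\||\le N^2\},\qquad m(B_N)\le CN^{n+1}.$$

**Lemma 5.2.** *Put $\Gamma_N=\sqrt{N(\log N+\ell_N)}$. For each $N$, let at most $N$ measurable functions $\Psi(S,\rho)$ with $|\Psi|\le1$ be given, and put $\bar\Psi(S)=\int\Psi(S,\rho)\,\pi(d\rho)$. Almost surely, for large $N$ and all these functions,*
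$$\sum_{k<N}\big[\Psi(S_k,\rho_k)-\bar\Psi(S_k)\big]=O(\Gamma_N),\qquad \sum_{k<N}\big[\Psi(S_{k+1},\rho_k)-\bar\Psi(S_{k+1})\big]=O(\Gamma_N),$$
*and*
$$\sum_{k<N}\int\big[\Psi(\Phi_\rho S_k,\rho)-\Psi(S_k,\rho)\big]\pi(d\rho)=O(\Gamma_N).\tag{16}$$

*Proof.* The first sum is a martingale, so Azuma's inequality and the Borel–Cantelli lemma apply.

For the second sum, fix an integer $L\ge1$ and restrict to the event $\{\ell_N\le L,\ S_N\in B_N\}$. Change variables from $S_0$ to $S_N$ by Lemma 3.2. For fixed $S_N$, the state $S_{k+1}$ depends only on $\rho_{k+1},\dots,\rho_{N-1}$. The sum is therefore a martingale in reversed time. The part of the event on which its modulus exceeds $t$ has measure at most
$$2e^{C(1+L)}\,m(B_N)\,e^{-t^2/8N}.$$
Take $t=C_1\sqrt{N(\log N+L)}$ with $C_1$ large. The bounds are then summable over $L$, the functions $\Psi$, and $N$.

To obtain (16), apply the first estimate to $\Psi(\Phi_\rho S,\rho)$ and the second to $\Psi$, and subtract. □

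**Lemma 5.3.** *Almost surely, $\|x_k\|$ decays faster than every power of $k$, $\ell_\infty<\infty$, and $r_N^2=O(\sqrt{N\log N})$.*

*Proof.* Let $\phi(w)=w^2-\tau w$, with $\tau$ chosen so that $\mathbb E\phi(u(\rho))=\mathbb E\phi(\rho)$. This is possible because $\mathbb E(u(\rho)-\rho)>0$. Define
$$I_k=2f_k\|p_k\|^2+\tau x_k^Tp_k,\qquad \Pi(S)=\frac{\|p\|^2}{p^TAp},\qquad \Theta(S,w)=\frac{2f}{\|\nabla f\|^2}\big(x(S,w)\big),$$
with $\Theta=0$ when $x(S,w)=0$. Both $\Pi$ and $\Theta$ are bounded.

We update first $x_k$ and then $p_k$. Using $\nabla^2f(x)=A+O(\|x\|)$ and $x^T\nabla f=2f+O(\|x\|^3)$, we find
$$I_{k+1}-I_k=-\big[\phi(u_k)-\phi(\rho_k)\big]\Pi(S_k)+\big[\phi(u_{k+1})-\phi(\rho_k)\big]\Theta(S_k,\rho_k)+O(\|x_k\|).\tag{17}$$
We sum over $j\le k<N$, where $j\ge1$. Put $\Sigma=\sum_{j\le k<N}(1+r_k)^{-2}$. Since $u_k=u(\rho_{k-1})$, Lemma 5.2 shows that the terms containing $\Pi$ contribute $O(\Gamma_N)$.

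For large $r_k$ and $|w|\le2$, (11) gives $\partial_w^2\Theta(S_k,w)=O(r_k^{-2})$. Hence, for all $k$,
$$\Theta(S_k,w)=\Theta(S_k,0)+w\,\Theta_1(S_k)+O\big((1+r_k)^{-2}\big),\qquad \Theta_1=\Theta(\cdot,1)-\Theta(\cdot,0).$$
The differences $\Theta(S_k,u_k)-\Theta(S_k,\rho_k)$ telescope, because they compare values at $x_k$ and $x_{k+1}$. Thus $\sum(u_k-\rho_k)\Theta_1(S_k)=O(1+\Sigma)$. By Lemma 5.2, it follows that $\sum\Theta_1(S_k)=O(\Gamma_N+\Sigma)$.

The coefficient of $\Theta$ in (17) is a function of $\rho_k$ with mean zero. Another application of Lemma 5.2 shows that the terms containing $\Theta$ contribute $O(\Gamma_N+\Sigma)$.

Now let $j\le N$ be the last index with $r_j\le N^{1/4}$. Then $|I_j|+\Sigma=O(\sqrt N)$, while $I_N\ge cr_N^2-C$. Therefore
$$r_N^2=O\Big(\Gamma_N+\sum_{k<N}\|x_k\|\Big).$$
The right side is $o(N)$. By (8) and (14), $f_k$ then decays faster than every power of $k$. So $\ell_\infty$ and $\sum\|x_k\|$ are finite, and the same estimate gives the last assertion. □

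From now on, $\Gamma_N=O(\sqrt{N\log N})$.

**Lemma 5.4.** *For every $L$ and every measurable $B\subset\mathcal S$,*
$$\int_{\{\ell_\infty\le L\}}\#\{k:S_k\in B\}\,d\mathbb P\le C_L\,m(B).$$

*Proof.* By Lemma 3.2, the contribution of index $k$ is at most
$$e^{C(1+L)}\int_B\Pr\big(\Phi_{\rho_0}^{-1}\cdots\Phi_{\rho_{k-1}}^{-1}S\in\mathcal C\big)\,dm(S).$$
Reversing the order of the errors does not change their law. The sum of these probabilities over $k$ is thus the expected number of visits of one backward trajectory to $\mathcal C$. Along such a trajectory $\log\|p\|$ decreases. By (15), it drops by at least a fixed amount on each step that lands in $\mathcal C$. The number of visits is therefore bounded. □

The next lemma is the main step. It says that the visited states are distributed among the scales of $r$ as the measure $m$ is.

**Lemma 5.5.** *Let $\varphi\in C_c^\infty(0,\infty)$. Almost surely, for large $N$ and all powers of two $R$ with $C\le R\le N$,*
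$$\Big|\sum_{k<N}\big(t\varphi'(t)+(n-1)\varphi(t)\big)\big|_{t=r_k/R}\Big|\le C\mathcal R,\tag{18}$$
*where $\mathcal R=R^2\Gamma_N+R^{-1}\#\{k<N:R/C\le r_k\le CR\}$.*

*Proof.* We show that the averages along the run almost annihilate certain divergences, and then generate (18) from these.

*Step 1: notation.* We work on the open set of $(z,p)\in\mathbb R^{2n}$ where $z\ne0$, $p\ne0$ and $(z_j,p_j)\ne0$ for all $j$. Almost surely it contains every $S_k$. Write
$$(\hat z_j,\hat p_j)=\delta_j\omega_j,\qquad \delta_j>0,\quad\omega_j\in\mathbb S^1.$$
Let $\mathcal A$ be the algebra of smooth functions of $(\hat z,\hat p,\omega)$ on the compact manifold $\mathbb S^{n-1}\times\mathbb S^{n-1}\times(\mathbb S^1)^n$. Let $\mathcal K$ be the closure of the image of $\mathcal S$ in this manifold.

A *test function* $\Psi$ is a smooth function of $(r,\hat z,\hat p,\omega)$ with compact support in $r>0$. We write $\Psi_R$ for the function obtained by replacing $r$ with $r/R$.

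A vector field $V$ is *admissible* if
$$\big(Vz_j/\|z\|,\ Vp_j/\|p\|\big)=\delta_jV^{(j)},\qquad V^{(j)}\in\mathcal A^2.$$
Admissible fields form a Lie algebra. They preserve $\mathcal A$ and the test functions, and they commute with $\Psi\mapsto\Psi_R$. Each has a *value* $(V^{(j)})_j\in\mathbb R^{2n}$ at every point of $\mathcal K$. If $V$ is tangent to $\mathcal S$, its value lies in the hyperplane
$$\sum_j\mu_j\delta_j\big(V^{(j)}_1\hat p_j+V^{(j)}_2\hat z_j\big)=0.$$

Divergences are taken with respect to $m$. Call an admissible tangent field $V$ *good* if $\operatorname{div}V\in\mathcal A$ and, for each test function $\Psi$,
$$\sum_{k<N}\big(\operatorname{div}(\Psi V)\big)_R(S_k)=O(\mathcal R)$$
in the sense of the lemma. Good fields form an $\mathcal A$-module. They are closed under brackets, because
$$\operatorname{div}(\Psi[V,W])=\operatorname{div}\big(\operatorname{div}(\Psi W)V\big)-\operatorname{div}\big(\operatorname{div}(\Psi V)W\big).$$

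*Step 2: three good fields.* Put $Q=p^TAp$, $G=\|Az\|^2$ and
$$D_j=p_j\partial_{z_j},\qquad K_j=-\mu_jz_j\partial_{p_j},\qquad Z_j=z_j\partial_{z_j}-p_j\partial_{p_j}.$$
Then $[D_j,K_j]=\mu_jZ_j$, $[Z_j,D_j]=-2D_j$ and $[Z_j,K_j]=2K_j$. Define
$$D=\frac1Q\sum_jD_j,\qquad K=\frac1G\sum_jK_j,\qquad Z=\sum_j\mu_jZ_j,\qquad X=D+K,$$
$$Y=-\tfrac12[D,K]=\frac{2(z^TA^2p)X-Z}{2GQ}.$$
The fields $X,Y,Z$ annihilate $z^TAp$ and preserve Lebesgue measure. Hence they preserve $m$. The fields $rD$ and $rK$ are admissible.

For the quadratic $\frac12x^TAx$, the map $\Phi_{v,u}$ consists of the flow of $D$ for time $-v$, then of $K$ for time $u-v$, then of $D$ for time $u$. For $\psi=\Psi_R$, Taylor's formula gives
$$\psi\circ\Phi_{v,u}-\psi=(u-v)X\psi+\tfrac12(u-v)^2X^2\psi+(u^2-v^2)Y\psi+O(R^{-3}).\tag{19}$$
All terms vanish unless $r\asymp R$.

When $r_k\asymp R$, replacing the quadratic by $f$ changes the two components of $\Phi_\rho S_k$ by a relative amount $O(\|x_k\|)$. It therefore changes $\psi(\Phi_\rho S_k)$ by $O(\|x_k\|/\min_j\delta_j(S_k))$. By (12), the part of $B_k$ on which $\min_j|\hat p_j|\le k^{-n-3}$ has measure $O(k^{-2})$. By Lemmas 5.3 and 5.4, almost surely $\min_j\delta_j(S_k)\ge k^{-n-3}$ for large $k$. The sum of all these changes is thus $O(1)$, uniformly in $R$.

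Call a function *negligible* if its sum over $S_0,\dots,S_{N-1}$ is $O(\mathcal R/R^2)$. Apply (16) to $\chi(\rho)\psi(S)$, choosing polynomials $\chi$ that isolate the powers of $\rho$ in (19).

- For DY, $(X+2Y)\psi$ and $(X^2-2Y)\psi$ are negligible.
- For FR, $Y\psi$ and $(X+\frac12X^2)\psi$ are negligible.

In both cases $(X+cX^2)\psi$ is negligible for some constant $c$. Apply this to $X\psi=R^{-1}(X\Psi)_R$. Since $X^3\psi=O(R^{-3})$, we find that $X^2\psi$ is negligible. Hence so are $X\psi$ and $Y\psi$.

It follows that $rX$ and $r^2Y$ are good. The formula for $Y$ then shows that $Z$ is good. The field $Z_0=\sum_jZ_j$ is also good, since it preserves $m$ and annihilates test functions.

*Step 3: reduction to coordinate axes.* We claim that the values of good fields span the hyperplane of Step 1 at every point of $\mathcal K$.

The flow $e^{sZ}(z,p)=(e^{sA}z,e^{-sA}p)$ preserves $m$, test functions and admissible fields, and it extends to $\mathcal K$. Moreover,
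$$\Psi\circ e^{sZ}-\Psi=\operatorname{div}\Big(Z\int_0^s\Psi\circ e^{s'Z}\,ds'\Big),$$
where the integral is a test function multiplying the field $Z$. Since $Z$ is good, pullbacks of good fields by this flow are good.

The set on which the claim fails is therefore closed and invariant. Every orbit accumulates at a point with $\hat z=\pm e_a$ and $\hat p=\pm e_b$, where $e_j$ are the coordinate vectors. Here $a\ne b$, because $\hat z^TA\hat p=0$. It suffices to prove the claim at such a point.

*Step 4: the spanning property.* Consider the good fields that are combinations of the $D_j,K_j,Z_j$ with coefficients smooth for $z,p\ne0$. Freeze their coefficients at $(z,p)=(\pm e_a,\pm e_b)$, and let $\mathfrak m$ be the resulting linear space. Freezing commutes with a bracket whenever each field has zero derivative on the coefficients of the other at this point. In particular:

(i) $\mathfrak m$ contains the bracket of any two of its elements that involve only indices outside $\{a,b\}$, since both fields vanish at the point.

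Let $X_s$ be the pullback of $X$ by $e^{sZ}$:
$$X_s=\frac{\sum_je^{-2s\mu_j}D_j}{p^TAe^{-2sA}p}+\frac{\sum_je^{2s\mu_j}K_j}{\|Ae^{sA}z\|^2}.$$
The field $rX_s$ is good. At our point its coefficients have zero derivative along every $D_j$ and $K_j$. Hence:

(ii) $\mathfrak m$ contains the bracket of any two linear combinations of the frozen fields $X_s$.

The frozen field $X_s$ equals
$$\mu_b^{-1}\sum_je^{2s(\mu_b-\mu_j)}D_j+\mu_a^{-2}\sum_je^{2s(\mu_j-\mu_a)}K_j.$$
Call $i,i'$ *partners* if $\mu_i+\mu_{i'}=\mu_a+\mu_b$. Separating the exponentials, we see that the span of these fields contains $D_i$ and $K_i$ if $i$ has no partner. Otherwise it contains $V_i=D_i/\mu_b+K_{i'}/\mu_a^2$.

Let $i\notin\{a,b\}$ have a partner $i'\ne i$. By (i), $\mathfrak m$ contains $[V_i,V_{i'}]$, which is a nonzero multiple of $\mu_iZ_i-\mu_{i'}Z_{i'}$. The bracket of this with $V_i$ is a nonzero multiple of $\mu_iD_i/\mu_b+\mu_{i'}K_{i'}/\mu_a^2$. Since $\mu_i\ne\mu_{i'}$, we obtain $D_i,K_{i'}\in\mathfrak m$, and symmetrically $D_{i'},K_i\in\mathfrak m$. Thus $D_i,K_i,Z_i\in\mathfrak m$ for all $i\notin\{a,b\}$, except possibly for one index $j$ with $2\mu_j=\mu_a+\mu_b$.

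If there is no such $j$, then $Z_0$ and $Z$ give $Z_a,Z_b\in\mathfrak m$. If there is one, then $[V_a,V_b]$ (by (ii)), $Z_0$ and $Z$ give the elements
$$\mu_aZ_a-\mu_bZ_b,\qquad Z_a+Z_b+Z_j,\qquad \mu_aZ_a+\mu_bZ_b+\mu_jZ_j.$$
Their determinant is $(\mu_a-\mu_b)^2/2\ne0$, so $Z_a,Z_b,Z_j\in\mathfrak m$. Applying (i) to $Z_j$ and $V_j$ gives $D_j,K_j\in\mathfrak m$.

For each $i\notin\{a,b\}$, the values of $D_i,K_i,Z_i$ span the $i$th copy of $\mathbb R^2$, whatever $\omega_i$ is. The values of $Z_a,Z_b,V_b$ supply three further independent vectors. The total dimension is $2n-1$, which proves the claim.

*Step 5: conclusion.* The field $E=\sum_jz_j\partial_{z_j}$ is admissible and tangent to $\mathcal S$. By the claim and a partition of unity on $\mathcal K$, it is a finite $\mathcal A$-combination of good fields, and hence it is good. Finally, $\operatorname{div}(\varphi(r)E)=r\varphi'(r)+(n-1)\varphi(r)$. □

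*Proof of Theorem 5.1.* Since $T_N$ increases, it suffices to let $N$ run through powers of two. Fix a small $\varepsilon>0$.

**Lower bound.** By (15) and Lemma 5.3, $T_N\ge c\sqrt{N/\log N}$. This settles the case $n\ge3$.

For $n=2$, the set
$$\{r\le N^{1/4+\varepsilon},\ |\log\|p\||\le N^{3/4-2\varepsilon}\}$$
has measure $O(N^{1-\varepsilon})$ by (12). By Lemma 5.4, Markov's inequality and the Borel–Cantelli lemma, it is visited fewer than $N$ times when $N$ is large. But $r_k\le N^{1/4+\varepsilon}$ for all $k\le N$, by Lemma 5.3. Hence $T_N\ge N^{3/4-2\varepsilon}-C$.

**Upper bound.** Let $\Delta_k$ be the distance from $\hat p_k$ to $\{\pm e_1,\dots,\pm e_n\}$. We divide the steps $k<N$ into three cases.

*Case 1: $r_k>N^\varepsilon$.* Choose a smooth nondecreasing function $H$ that equals $0$ on $(0,\frac12]$, equals $1$ on $[4,\infty)$, and has $H'>0$ on $[1,2]$. Put
$$h(t)=t^{2-n}H'(t),\qquad \varphi(t)=t^{1-n}\big(H(t)-H(t/2)\big).$$
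Then $t\varphi'+(n-1)\varphi=h(t)-2^{1-n}h(t/2)$.

Let $\kappa=\min(n-1,2)$, so that $\gamma=1-\kappa/4$. Define
$$a_i=2^{-\kappa i}\sum_{k<N}h(r_k/2^i),\qquad a_i^*=\max_{l\ge i}a_l.$$
Lemma 5.5 gives, for a fixed integer $l_0$,
$$a_i\le a_{i+1}+C2^{(2-\kappa)i}\Gamma_N+C2^{-i}a^*_{i-l_0}.$$
When $2^i\ge N^{1/4}$, we have trivially $a_i\le CN^\gamma$. Summing the recursion up to that scale yields
$$a_i^*\le CN^\gamma\log^2N+C2^{-i}a^*_{i-l_0}.$$
For $2^i\ge N^\varepsilon/2$, iterate this inequality $\lceil2/\varepsilon\rceil$ times and use $a_0^*\le CN$. The result is $a_i^*\le CN^\gamma\log^2N$. Only $O(\log N)$ scales occur, so
$$\sum_{k<N,\ r_k>N^\varepsilon}r_k^{-2}\le N^{\gamma+\varepsilon}.\tag{20}$$

*Case 2: $r_k\le N^\varepsilon$ and $\Delta_k\ge N^{-3\varepsilon}$.* Put $W(S,w)=\nabla f(x(S,w))\wedge p$. By (9), $W(\Phi_\rho S,u(\rho))=W(S,\rho)$. At $S=S_k$ and for $|w|\le2$,
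$$1+\|W\|\asymp1+r_k,\qquad \partial_wW=-\frac{Ap_k\wedge p_k}{p_k^TAp_k}+O(\|x_k\|),\qquad \partial_w^2W=O(\|x_k\|).$$
The main term of $\partial_wW$ has norm $\asymp\Delta_k$, because the eigenvalues are distinct.

Let $R=N^{3\varepsilon}$, and define
$$F(W)=\int_0^{\|W\|}\arctan t\,dt,\qquad F_R=R\big(1-e^{-F/R}\big).$$
Then $0\le F_R\le R$, the first two derivatives of $F_R$ are bounded uniformly in $R$, and
$$\nabla^2F_R\succeq e^{-F/R}\Big(\frac1{1+\|W\|^2}-\frac3R\Big)I.$$
The scalar on the right is at least $cN^{-2\varepsilon}$ if $r_k\le N^\varepsilon$. Otherwise it is at least $-CR/r_k^2$.

Take a nonzero smooth function $b\ge0$ supported in $J$. Choose a bounded $\chi$ such that $\chi\,d\pi=b''\,d\rho$ for DY, and $\chi\,d\pi=b'\,d\rho$ for FR. Apply (16) to a suitable multiple of $\chi(\rho)F_R(W(S,u(\rho)))$ and integrate by parts. We get
$$\sum_{k<N}\int\tilde b(w)\,\partial_w^2F_R\big(W(S_k,w)\big)\,dw=O(R\Gamma_N),$$
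where $\tilde b=b$ for DY and $\tilde b(w)=\int_{w-1}^wb$ for FR. In both cases $\tilde b\ge0$.

The errors $O(\|x_k\|)$ are summable. Together with (20), this gives
$$N^{-2\varepsilon}\sum_{k<N,\ r_k\le N^\varepsilon}\Delta_k^2\le CN^{\gamma+4\varepsilon}.$$
So Case 2 contains at most $CN^{\gamma+12\varepsilon}$ steps.

*Case 3: $r_k\le N^\varepsilon$ and $\Delta_k<N^{-3\varepsilon}$.* By (12), the states of this kind with $|\log\|p\||\le T$ have measure at most $CTN^{-2\varepsilon}$. Apply Lemma 5.4, Markov's inequality and the Borel–Cantelli lemma. Almost surely, for large $N$ and all powers of two $T\le2N^2$, these states are visited at most $TN^{-\varepsilon}$ times. So Case 3 contains at most $C(1+T_N)N^{-\varepsilon}$ steps.

By (15), a step of Case 1 adds at most $Cr_k^{-2}$ to $T_N$, and any other step adds at most $C\log N$. Therefore
$$T_N\le CN^{\gamma+12\varepsilon}\log N+C(1+T_N)N^{-\varepsilon}\log N.$$
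Hence $T_N\le N^{\gamma+13\varepsilon}$ for large $N$. Letting $\varepsilon\to0$ completes the proof. □

**Remark 5.6.** Theorems 4.2 and 5.1 hold for every strictly convex quadratic whose Hessian is not a multiple of the identity, with $n$ replaced by the number of distinct eigenvalues. Indeed, the iterates stay in the span of the projections of $x_0$ onto the eigenspaces, and H1 holds on that span for almost every $x_0$.

## 6. Conclusions

Under H1 and H2, the three parents of the hybrid (4) behave very differently. For almost every start in $U$, DY converges almost surely at the rate $\exp(-k^{3/4+o(1)})$ in two variables and $\exp(-k^{1/2+o(1)})$ in three or more, and so does FR. With unbiased errors, any admixture of CD alone makes DY fail almost surely. An HS weight large enough to make $\Lambda$ negative restores linear convergence, as does Powell's restart.

Some cases remain open. For $\eta>0$ and $\Lambda>0$, we have proved failure only from poor initial directions. We have not treated weights with $\Lambda=0$ other than DY, nor line search errors that depend on the iterates.
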